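# On Graphical Models with Exact Poisson Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian graphical model lets one prescribe the marginals, the conditional independence graph, and correlations of either sign, and then sample and evaluate likelihoods efficiently. Existing models for count data give up at least one of these properties. We show that all of them can be had together once the counts are large enough, and that the required size does not depend on the number of variables or on the degrees of the graph. Let $R$ be any correlation matrix with eigenvalues in $[a,b]$, and prescribe Poisson means of at least $Ca^{-1}\log^5(b/(a\varepsilon))$. We construct a pairwise graphical model that has exactly these Poisson marginals and exactly the signed graph of $N(0,R)$. Its sufficient statistics are close to the standardized counts, and their covariance matrix lies between $(1-\varepsilon)R$ and $(1+\varepsilon)R$. The model can be computed, sampled and normalized in randomized polynomial time. The condition on the means is optimal up to the logarithmic factor. The construction extends to arbitrary count marginals with small atoms.

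## 1 Introduction

Much of the usefulness of the Gaussian graphical model comes from four properties. Its marginals are known. Any graph can be its conditional independence graph. Its dependencies can be strong and of either sign, and are explicitly related to its parameters. Finally, sampling and likelihood evaluation are tractable in high dimensions. A long line of work, reviewed in [3], has sought a multivariate Poisson distribution with the same properties.

One approach starts from conditional distributions. Besag [2] showed that Poisson node-conditionals force every interaction to be non-positive. Yang, Ravikumar, Allen and Liu [1], whose paper is our starting point, obtained both signs by truncating the domain, changing the base measure, or using a sufficient statistic that levels off. Later variants use square roots or other transformations [4, 5, 6]. These models have an exact graph. However, their marginals and correlations are unknown functions of the parameters, and no general polynomial-time method is known for sampling or normalizing them.

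A second approach starts from marginals or latent variables. Copula and Poisson log-normal models are easy to sample, but their graph describes a hidden Gaussian vector, and the counts do not in general inherit it [7]. Côté, Cossette and Marceau [8] obtain Poisson marginals, the Markov property and efficient sampling together, for positive dependence on trees. They leave general graphs to future work. The explicit count families of Danielewska and Kołodziejek [9] require decomposable graphs, apart from a Bernoulli case.

The closest earlier result is due to Sei and Yano [10]; see also [11]. They show that, for a wide class of interactions, node potentials can be adjusted to give prescribed marginals, including Poisson ones. Thus the bare existence of a Markov random field with Poisson marginals is known. Their theorem does not provide the potentials efficiently, or a polynomial-time sampler, or control of the covariance matrix in high dimensions. Finding the potentials is a multi-marginal transport problem. Efficient methods for such problems rely on special structure, such as trees or bounded treewidth [12, 13], and the recent work [14] concerns Gaussian marginals.

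Our contributions are as follows. (1) We show that every Gaussian graphical model has a counterpart with exact Poisson marginals, the same signed graph, and nearly the same covariance, under a dimension-free lower bound on the means. We call it the *Calibrated Poisson graphical model* (CPGM). (2) We show that this lower bound is necessary up to logarithms, for any distribution with Poisson marginals. (3) We extend the construction to general count marginals. (4) We give polynomial-time algorithms for computing the model, sampling it, evaluating its likelihood and learning its graph. To our knowledge, this is the first Poisson model with all four of the properties above on arbitrary graphs.

## 2 Poisson Graphical Models & Poisson Marginals

Let $G=(V,E)$ be a graph on $V=\{1,\dots,p\}$, and let $\nu_s$, $s\in V$, be probability mass functions on $\{0,1,2,\dots\}$. We consider pairwise models

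$$
P(x)=\exp\Big\{\sum_{s\in V}\big(\log\nu_s(x_s)+c_s(x_s)\big)+\sum_{(s,t)\in E}\theta_{st}B_s(x_s)B_t(x_t)-A\Big\}. \tag{1}
$$

The node-conditional distributions of (1) are exponential families with sufficient statistics $B_s$. For Poisson $\nu_s$, the choice $B_s(x)=x$, $c_s=0$ gives Besag's model. The sub-linear model of [1] has a nondecreasing $B_s$ that is eventually constant.

Our target is a Gaussian distribution $N(0,R)$, where $R$ is a correlation matrix with $aI\preceq R\preceq bI$ and $a>0$. We fix $\varepsilon\in(0,1/2]$ and set

$$
\theta_{st}=-(R^{-1})_{st},\qquad E=\{(s,t):s<t,\ \theta_{st}\ne0\},\qquad \kappa=b/a,\qquad \Lambda=\log(\kappa/\varepsilon).
$$

### 2.1 A Natural Approach

One could take $B_s$ to be the normal scores of $\nu_s$ and evaluate the Gaussian copula density at those scores. This gives a model of the form (1), but with the wrong marginals. Each node also contributes a discretization error. Treating the sum of these errors as one small perturbation requires the means to grow with $p$. The marginals can be repaired as in [10], but the repairs interact through the graph, and their effect on covariance and tractability is then uncontrolled. We will instead solve for $B_s$ and $c_s$ together.

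### 2.2 What the Marginals Rule Out

Some condition on the means is unavoidable, for elementary reasons.

**Proposition 1.** *Let $X_1,X_2$ be Poisson variables with any joint distribution. If both means equal $\lambda$, then $\mathrm{Corr}(X_1,X_2)\ge-\lambda$. If the means are $\lambda\ge1$ and $\lambda+1/2$, then $\mathrm{Corr}(X_1,X_2)\le1-1/(16\lambda)$.*

A $2\times2$ correlation matrix with off-diagonal entry $1-a$ has smallest eigenvalue $a$. So a construction that works for all means above a threshold needs that threshold to be at least of order $1/a$.

## 3 A New Class of Graphical Models for Counts

### 3.1 A Calibrated Poisson Graphical Model

Our main theorem shows that this necessary condition is nearly sufficient, for every graph and in every dimension. Write $B(X)=(B_s(X_s))_{s\in V}$ and $\widetilde X_s=(X_s-\lambda_s)/\sqrt{\lambda_s}$.

**Theorem 1.** *There are absolute constants $C_1,C_2$ with the following property. Let $\nu_s$ be Poisson with mean $\lambda_s$, where*

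$$
\min_s\lambda_s\ \ge\ C_1\Lambda^5/a. \tag{2}
$$

*Then there are functions $B_s,c_s$ for which the distribution (1) satisfies the following.*

*(a) Marginals. Each $X_s$ has law exactly $\nu_s$.*

*(b) Graph. The distribution is Markov with respect to $G$ and to no proper subgraph of $G$. Each $B_s$ is nondecreasing, so every nonzero conditional log odds ratio of $(X_s,X_t)$ has the sign of $\theta_{st}$.*

*(c) Covariance. $(1-\varepsilon)R\preceq\mathrm{Cov}\,B(X)\preceq(1+\varepsilon)R$.*

*(d) Latent structure. There is a random vector $Y\in\mathbb R^p$ with density $e^{-\Psi}$, where $(2b)^{-1}I\preceq\nabla^2\Psi\preceq(6/a)I$. Given $Y$, the $X_s$ are independent, and the law of $X_s$ depends only on $Y_s$.*

*(e) Statistics. $B_s$ and $c_s$ are constant on each of the two tails $|x-\lambda_s|\ge C_2\sqrt{\lambda_s\Lambda}$, and*

$$
\big\|B_s(X_s)-\widetilde X_s\big\|_{L^2}\le\varepsilon/\kappa+C_2\Lambda/\sqrt{\lambda_s}.
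$$

We call this distribution the CPGM. Condition (2) involves neither $p$ nor the degrees of $G$, and it does not require weak interactions. By (c) and (e), the correlations of the counts themselves satisfy

$$
|\mathrm{Corr}(X_s,X_t)-R_{st}|\le C\big(\varepsilon+\Lambda/\sqrt{\min(\lambda_s,\lambda_t)}\big)
$$

for all pairs, adjacent or not. By (e), each tail of each node-conditional distribution is proportional to the Poisson mass function.

Condition (2) is sharp up to the factor $\Lambda^5$. Take $p=2$, $R_{12}=1-a$, $\varepsilon=1/20$, and means $\lambda$ and $\lambda+1/2$. For $C_1$ large, (c) and (e) give $1-\mathrm{Corr}(X_1,X_2)\le2a$. By Proposition 1, no pair with these marginals achieves this when $1\le\lambda<1/(32a)$.

### 3.2 The Construction

Write the target Gaussian as a latent vector $Y$ plus independent noise of variance $a/2$. Replacing Lebesgue measure at node $s$ by a discrete measure then changes the latent density by a smooth factor depending only on $y_s$. This device has been used for spin systems [15] and discrete Gaussians [16, 17]. If the discrete measure is a good quadrature rule, the latent density stays log-concave.

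We place the quadrature nodes $B_s(0)\le B_s(1)\le\cdots$ at quantiles of the density that node $s$ would have if it alone were left continuous. For Poisson masses this is a trapezoidal rule after an analytic change of variable, so it is exponentially accurate [18]. The density used at each node depends on the rules at all the other nodes. We show that the resulting map is a contraction, uniformly in $p$, and that its fixed point has exactly the required marginals.

Quantiles are unstable where a density is very small. We therefore confine the Gaussian to a box, chosen so that every marginal density takes a prescribed small value at both endpoints. The box solves a convex-concave problem, reminiscent of the Gaussian Minkowski problem [19].

### 3.3 General Count Marginals

The Poisson distribution enters the construction only through the quadrature rule. A cruder rule handles other marginals, such as negative binomials with large variance. The result is a discrete analogue of the nonparanormal [20] in which the graph describes the observed variables.

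**Theorem 2.** *There is an absolute constant $C_1'$ such that, if $\nu_1,\dots,\nu_p$ are any count distributions with $\max_{s,x}\nu_s(x)\le(\varepsilon/\kappa)^{C_1'}$, then some model (1) satisfies (a)–(d) of Theorem 1. Each $B_s(X_s)$ is within $\varepsilon$ of $N(0,1)$ in the Wasserstein distance $W_2$.*

## 4 Sampling and Structure Learning

The fixed point can be computed, and part (d) reduces inference to problems about log-concave densities. We count real arithmetic operations, evaluations of standard functions and draws of uniform random variables at unit cost.

**Theorem 3.** *Given $R,a,b,\varepsilon$, means satisfying (2), and $\delta\in(0,1/2)$, each of the following can be done in expected time polynomial in $p,\kappa,1/\varepsilon,1/\delta$ and $\max_s\lambda_s$:*

*(i) compute all $B_s$, $c_s$ and $A$ of the CPGM to additive error $\delta$, with probability at least $1-\delta$;*

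*(ii) draw a sample whose law is within total variation distance $\delta$ of the CPGM.*

Although $B_s$ depends on the whole graph, it is very close to an explicit score that does not. Gaussian graph estimators therefore apply. We use the linear program of Cai, Liu and Luo [21].

**Proposition 2.** *Suppose every row of $R^{-1}$ has $\ell_1$ norm at most $M$, and $|\theta_{st}|\ge\theta_0$ on $E$, where $0<\theta_0\le M$. Let $\varepsilon=\theta_0/(10M^2)$ and assume (2). Given the means and $\kappa,M,\theta_0$, one can recover $G$ and its edge signs in polynomial time, with probability at least $1-\delta$, from*

$$
n\ge C\Lambda^2M^4\theta_0^{-2}\log(2p/\delta)
$$

*independent samples of the CPGM.*

# Appendix

## A Discussion

Yang et al. [1] sought a count graphical model with rich dependence and found that the Poisson conditionals had to be modified. Theorem 1 shows that a suitable modification gives exact Poisson marginals together with Gaussian-like dependence and tractability, at nearly the smallest means for which this is possible in general.

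Several limitations remain. Our constants and running-time exponents are large, and we report no experiments. Correlations are matched approximately, whereas the marginals and graph are exact. We do not know whether a logarithmic factor in (2) is necessary. Finally, the theorem says nothing about very small means, where Proposition 1 shows that Gaussian correlation structures are not in general attainable.

## B Proofs

### B.1 Proof of Proposition 1

The first claim follows from $\mathbb EX_1X_2\ge0$. For the second, let $\varrho$ be the correlation. The integer variable $X_2-X_1$ has mean $1/2$, so

$$
\tfrac14\le\mathrm{Var}(X_2-X_1)=\big(\sqrt{\lambda+1/2}-\sqrt\lambda\big)^2+2(1-\varrho)\sqrt{\lambda(\lambda+1/2)}\le\tfrac1{16}+3\lambda(1-\varrho).\qquad\square
$$

### B.2 Notation and Standard Facts

The letters $C,c$ denote positive absolute constants that may change from line to line. Put $N=N_0\kappa/\varepsilon$, where the absolute constant $N_0$ is large enough for inequalities such as $C\log N\le N$ to hold wherever we use them. Then $\log N=O(\Lambda)$. Set

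$$
\sigma^2=a/2,\quad \Sigma=R-\sigma^2I,\quad \tau=N^{-10},\quad L=20\sqrt{\log N},\quad \omega=c_0\sigma/\log N,\quad \chi=(1-N^{-9})^{-1},
$$

where the small absolute constant $c_0$ is fixed in Lemma 3. Note that $\sigma^2I\preceq\Sigma\preceq bI$, that $\sigma^2\le1/2$, and that $b,\sigma^{-2}\le N$. Let $\varphi$ be the $N(0,\sigma^2)$ density.

Call a density $e^{-\Psi}$ on a convex set *$S$-dominated* if $\Psi(y)-\frac12y^TS^{-1}y$ is convex. We use the following facts [22, 23, 24].

* **(F1)** Marginals of log-concave functions are log-concave. The $s$-th marginal of an $S$-dominated density is $S_{ss}$-dominated. The convolution of an $S$-dominated and an $S'$-dominated density is $(S+S')$-dominated.
* **(F2)** If $Y$ has an $S$-dominated density, then $\mathrm{Var}\,F(Y)\le\mathbb E[\nabla F^TS\nabla F]$, and $\Pr(\pm(Y_s-\mathbb EY_s)\ge x)\le e^{-x^2/(2S_{ss})}$ for $x\ge0$. If $\nabla\Psi$ is Lipschitz on $\mathbb R^p$, then $\mathrm{Cov}\,Y\succeq(\mathbb E\nabla^2\Psi)^{-1}$ (Cramér–Rao).
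* **(F3)** If $m$ is an $S$-dominated density on $\mathbb R$, the increasing map transporting $N(0,1)$ to $m$ is $\sqrt S$-Lipschitz, and $W_2^2(\cdot,m)\le2S\,\mathrm{KL}(\cdot\,\|\,m)$.

### B.3 Count Distributions as Quadrature Rules

Let $D_\omega\subset\mathbb C$ be the union, over $u\in(0,1)$, of the open discs with center $u$ and radius $\frac\omega2\min(u,1-u)$. A *$\zeta$-rule* for a count distribution $\nu$ is a nondecreasing sequence $u_j\in(0,1)$, taking finitely many values, such that

$$
\Big|\sum_j\nu(j)H(u_j)-\int_0^1H(u)\,du\Big|\le\zeta\sup_{D_\omega}|H| \tag{3}
$$

for every bounded analytic $H$ on $D_\omega$.

**Lemma 1.** *Let $0<\zeta\le c$. Then $\nu$ has a $\zeta$-rule if either (i) $\max_j\nu(j)\le c\,\omega^2\zeta^2$, or (ii) $\nu$ is Poisson with mean $\lambda\ge C\omega^{-2}\log^3(1/\zeta)$.*

*Proof.* Assume $\sup|H|\le1$.

(i) Let $\beta=\max_j\nu(j)$, and let $u_j$ be the distribution function at $j$, clipped to $[\sqrt\beta,1-\sqrt\beta]$. Generate $X\sim\nu$ by inversion from a uniform variable $U$. Then $u_X$ is within $\beta$ of the clipped value of $U$, and clipping changes $U$ with probability $2\sqrt\beta$. Cauchy's estimate gives $|H'|\le2/(\omega\sqrt\beta)$ on the clipping interval. The error in (3) is therefore at most $C\sqrt\beta/\omega$.

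(ii) Extend $\nu$ by $\nu(x)=e^{-\lambda}\lambda^x/\Gamma(x+1)$, and put $T=10\sqrt{\log(1/\zeta)}$. On the complex disc $|x-\lambda|\le3T\sqrt\lambda$, whose radius is at most $\lambda/2$, Stirling's formula gives

$$
|(\log\nu)'(x)|=\big|\log\lambda-\Gamma'(x+1)/\Gamma(x+1)\big|\le1/\rho,\qquad\text{where }\rho=c\sqrt\lambda/T. \tag{4}
$$

By the hypothesis on $\lambda$, $d:=\omega\rho/20\ge\log(1/\zeta)$. Let $\mathcal X=[\lambda-2T\sqrt\lambda,\lambda+2T\sqrt\lambda]$ and $Z_0=\int_{\mathcal X}\nu$. Let $u(x)$ be the distribution function of the density $\nu/Z_0$ on $\mathcal X$, continued analytically. Choose half-integers $x_\pm$ within distance 1 of $\lambda\pm T\sqrt\lambda$. Define $u_j=u(\bar j)$, where $\bar j$ is $j$ clipped to $[x_-,x_+]$.

Bernstein's inequality gives $\Pr(|X-\lambda|\ge T\sqrt\lambda-2)\le\zeta^2$. Compare $\nu(x)$ with its value at a nearest integer, using (4). This shows that $Z_0\le e$, and that $\nu(x_\pm)$ and the integral of $\nu$ over $\mathcal X\setminus[x_-,x_+]$ are $O(\zeta^2)$.

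For $x\in[x_-,x_+]$, integration over $[x-\rho,x]$ and $[x,x+\rho]$ gives

$$
\min(u(x),1-u(x))\ge\rho\,u'(x)/e. \tag{5}
$$

For complex $x'$ with $|x'-x|\le d$, we have $|u(x')-u(x)|\le e\,d\,u'(x)$. Since $e^2/20<1/2$, (5) implies $u(x')\in D_\omega$. Hence $F=\nu\cdot(H\circ u)$ is analytic near the rectangle $[x_-,x_+]+i[-d,d]$, and $|F(x+iv)|\le e\,\nu(x)$ there.

Let $\mathcal C_\pm$ be the upper and lower halves of the boundary of this rectangle, oriented from $x_-$ to $x_+$. The residue theorem gives

$$
\sum_{x_-<j<x_+}F(j)-\int_{x_-}^{x_+}F=\int_{\mathcal C_+}\frac{F(x)\,dx}{e^{-2\pi ix}-1}+\int_{\mathcal C_-}\frac{F(x)\,dx}{e^{2\pi ix}-1}.
$$

The denominators have modulus at least $e^{2\pi|\mathrm{Im}\,x|}$ on the vertical sides, and at least $e^{2\pi d}-1$ on the horizontal sides. So the right side is $O(\nu(x_-)+\nu(x_+)+e^{-2\pi d})=O(\zeta^2)$. Taking $H=1$ shows that $Z_0=1+O(\zeta^2)$. In general,

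$$
\int_{x_-}^{x_+}F=Z_0\int_{u(x_-)}^{u(x_+)}H=\int_0^1H+O(\zeta^2).
$$

The error in (3) is thus $O(\zeta^2)\le\zeta$. $\square$

### B.4 A Perturbed Gaussian in a Box

For an interval $[l,r]$ with $l\in[-L,-1]$ and $r\in[1,L]$, put $w=r-l$ and

$$
U(y)=-\log\int_l^r\varphi(z-y)\,dz,\qquad k(z,y)=\varphi(z-y)e^{U(y)},\qquad K(t,y)=w\,k(l+wt,y).
$$

On $[l,r]$, $k(\cdot,y)$ is a probability density with mean $\bar z=y-\sigma^2U'(y)$ and variance $\sigma^2-\sigma^4U''(y)$. Differentiation and integration by parts give

$$
U'(y)=k(r,y)-k(l,y),\qquad \sigma^2U''(y)=(r-\bar z)k(r,y)+(\bar z-l)k(l,y)\in[0,1]. \tag{6}
$$

Let $\Omega=[0,1]+i[-\omega,\omega]$. The function $K(\cdot,y)$ is the density on $[0,1]$ proportional to $e^{\alpha t-\gamma t^2/2}$, where $\alpha=w(y-l)/\sigma^2$ and $\gamma=w^2/\sigma^2$. On $[0,1]$ it is therefore at most $C(1+|\alpha|+\gamma)\le N^2(1+|y|)$. Also $|K(t+iv,y)|=K(t,y)e^{\gamma v^2/2}$, and $\gamma\omega^2\le1$. Derivatives in $t,\alpha,\gamma$ introduce only factors bounded by polynomials in $|\alpha|+\gamma$. Consequently, for $t\in\Omega$,

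$$
K\text{ and its partial derivatives of order}\le2\text{ in }(t,y,l,r)\text{ are bounded by }N^C(1+|y|)^C. \tag{7}
$$

Let $\mathcal G$ be the set of tuples $g=(g_s)_{s\in V}$ of functions on $\mathbb R$ such that $g_s(0)=0$, $|g_s'|\le\tau$, and $g_s'$ is $\tau$-Lipschitz. This set is convex, and it is complete for the norm

$$
\|g\|^2=\sum_s|g_s|_*^2,\qquad |g_s|_*=\sup_y\frac{|g_s'(y)|}{1+y^2}.
$$

For $g\in\mathcal G$ and $\xi=(h,l,r)\in\Xi:=\mathbb R^p\times[-L,-1]^p\times[1,L]^p$, let $Y$ have density

$$
\mu_{g,\xi}(y)=\exp\Big\{-\tfrac12y^T\Sigma^{-1}y+h^Ty+\sum_s\big(g_s(y_s)-U_s(y_s)\big)-\mathcal A_g(\xi)\Big\}. \tag{8}
$$

A subscript $s$ on $U,k,K,w$ refers to the interval $[l_s,r_s]$. By (6),

$$
(2b)^{-1}I\preceq(\chi\Sigma)^{-1}\preceq-\nabla^2\log\mu_{g,\xi}\preceq3\sigma^{-2}I. \tag{9}
$$

Since $\chi\Sigma_{ss}\le1$, each $Y_s$ has a 1-dominated density. Given $Y$, draw independent $Z_s$ with densities $k_s(\cdot,Y_s)$ on $[l_s,r_s]$. The density of $Z_s$ is $f_s(z)=\mathbb E\,k_s(z,Y_s)$.

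Consider

$$
\mathcal L_g(\xi)=\mathcal A_g(\xi)-\tfrac\tau2\big(|l|^2+|r|^2\big).
$$

Its Hessian in $h$ is $\mathrm{Cov}\,Y\succeq(\sigma^2/3)I\succeq\tau I$. It is $\tau$-strongly concave in $(l,r)$ by (F1), because $e^{\mathcal A_g}$ is the integral over $(y,z)$ of a function that is jointly log-concave in $(y,z,l,r)$. So $\mathcal L_g$ has a unique saddle point $\xi(g)\in\Xi$, minimizing in $h$ and maximizing in $(l,r)$. From now on, expectations are taken at $\xi=\xi(g)$.

**Lemma 2.** *For every $g\in\mathcal G$, the following hold.*

*(i) $\mathbb EY=0$, $f_s(l_s)=\tau|l_s|$, and $f_s(r_s)=\tau r_s$.*

*(ii) Let $\tilde U_s$ be $U_s$ or $U_s-g_s$. Suppose that, given $Y$, variables $Z'_s$ are independent with means $Y_s-\sigma^2\tilde U_s'(Y_s)$ and variances $\sigma^2-\sigma^4\tilde U_s''(Y_s)$. Then $|\mathbb EZ_s'|\le2\tau L$ and $(1-N^{-3})R\preceq\mathrm{Cov}\,Z'\preceq(1+N^{-3})R$.*

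*(iii) $W_2(f_s,N(0,1))\le CN^{-3/2}$.*

*Proof.* Stationarity in $h$ gives $\mathbb EY=0$. Next, $\partial\mathcal L_g/\partial r_s=f_s(r_s)-\tau r_s$. Suppose $r_s=L$. For $y\le L/2$ and $z\in[L/2,3L/4]$ we have $k_s(L,y)\le e^{-L^2/8}k_s(z,y)$, and integrating in $z$ gives $k_s(L,y)\le e^{-L^2/8}$. For $y>L/2$, use $k_s\le N^2(1+|y|)$, Cauchy–Schwarz and (F2). Together these give

$$
f_s(L)\le e^{-L^2/8}+2N^2e^{-L^2/16}<\tau,
$$

which contradicts maximality in $r_s$. Hence $f_s(r_s)\le\tau r_s$, with equality unless $r_s=1$. Likewise $f_s(l_s)\le\tau|l_s|$, with equality unless $l_s=-1$.

These inequalities and (6) give the bound on $\mathbb EZ'_s$, and also $\mathbb EU_s''\le\sigma^{-2}\tau w_s^2\le N^{-8}$. Thus $\mathbb E|\tilde U_s''|\le2N^{-8}$, while $|\tilde U_s''|\le2\sigma^{-2}$. By (F2),

$$
(1+2N^{-7})^{-1}\Sigma\preceq\mathrm{Cov}\,Y\preceq\chi\Sigma,
$$

and, for $v\in\mathbb R^p$,

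$$
\mathrm{Var}\Big(\sigma^2\sum_sv_s\tilde U_s'(Y_s)\Big)\le2b\sigma^4\sum_sv_s^2\,\mathbb E(\tilde U_s'')^2\le8N^{-7}v^T\Sigma v.
$$

Therefore $\mathrm{Var}\,\mathbb E[v^TZ'\mid Y]=(1+O(N^{-7/2}))\,v^T\Sigma v$. Also $\mathbb E\,\mathrm{Var}(v^TZ'\mid Y)=(1+O(N^{-8}))\,\sigma^2|v|^2$. Adding these proves (ii).

Let $\mu_s$ be the density of $Y_s$. The function $\mu_se^{U_s}$ is proportional to a marginal of (8) with the term $-U_s$ deleted. By (F1), $f_s=\varphi*(\mu_se^{U_s})$ is $\chi$-dominated on $[l_s,r_s]$. Let $\eta\sim N(0,1)$, and let $\Pi$ be the increasing map with $\Pi(\eta)\sim f_s$. By (F2), (F3) and Gaussian integration by parts,

$$
\mathrm{Var}\,\Pi(\eta)\le\mathbb E\,\Pi'(\eta)^2\le\sqrt\chi\;\mathbb E\,\Pi'(\eta)=\sqrt\chi\;\mathrm{Cov}(\eta,\Pi(\eta)).
$$

Part (ii), applied to $Z$, gives $\mathrm{Var}\,\Pi(\eta)\ge1-N^{-3}$. So

$$
\mathrm{Var}(\Pi(\eta)-\eta)\le1-(2/\sqrt\chi-1)\,\mathrm{Var}\,\Pi(\eta)\le CN^{-3}.
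$$

With the bound on the mean, this proves (iii). A law supported in $(-\infty,1]$ or in $[-1,\infty)$ cannot satisfy (iii). Hence $r_s>1$ and $l_s<-1$, which completes (i). $\square$

We now define the density whose quantiles will be the quadrature nodes:

$$
m_s(z)=\frac{\mathbb E\big[k_s(z,Y_s)e^{-g_s(Y_s)}\big]}{\mathbb E\,e^{-g_s(Y_s)}},\qquad q_s(t)=w_s\,m_s(l_s+w_st). \tag{10}
$$

Both functions are entire. They restrict to probability densities on $[l_s,r_s]$ and $[0,1]$, respectively. Let $Q_s$ be the quantile function of $q_s$.

**Lemma 3.** *The density $m_s$ on $[l_s,r_s]$ is $\chi$-dominated and is within $CN^{-3/2}$ of $N(0,1)$ in $W_2$. We have $|q_s|\ge\tau/2$ on $\Omega$, and $q_s(Q_s(u))\ge\min(u,1-u)$. The function $Q_s$ extends to an analytic map $D_\omega\to\Omega$.*

*Proof.* Drop the subscript $s$. We have $m=\varphi*\mu^\circ$, where $\mu^\circ$ is proportional to the $s$-th marginal of (8) with $g_s-U_s$ deleted. So $m$ is log-concave on $\mathbb R$, and the domination claim follows from (F1).

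Let $\mathbb E_z$ denote expectation under the $\sigma^2$-dominated density proportional to $\mu^\circ(y)\varphi(z-y)$. Then

$$
(\log m)'(z)=(\mathbb E_zy-z)/\sigma^2,\qquad(\log m)''\ge-\sigma^{-2}.
$$

The first formula also holds for $f$ after tilting this density by $e^{g}$. Along the tilts $e^{\iota g}$, $0\le\iota\le1$, the density is $2\sigma^2$-dominated, so its mean moves at speed $|\mathrm{Cov}(y,g(y))|\le2\sigma^2\tau$. Hence $|(\log(f/m))'|\le2\tau$, and $f/m=1+O(\tau L)$ on $[l,r]$. This gives $W_2(m,f)\le CL\sqrt{\tau L}$, and the $W_2$ claim follows from Lemma 2(iii).

By Lemma 2(i), $m(l)$ and $m(r)$ lie in $[\tau/2,2\tau L]$. By log-concavity, $m\ge\tau/2$ on $[l,r]$. Since $2\tau L<1/w$, the maximum of $m$ over $\mathbb R$ is attained in $[l,r]$, and so it is at most $N^3$. The lower bound on $(\log m)''$ now gives

$$
|(\log m)'(z)|^2\le2\sigma^{-2}\log\frac{\max m}{m(z)}\le C\sigma^{-2}\log N\qquad(l\le z\le r).
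$$

It follows that $\mathbb E_z|y-z|\le C\sigma\sqrt{\log N}$. For real $v$ with $|v|\le\sigma$,

$$
\frac{m(z+iv)}{m(z)}=e^{v^2/(2\sigma^2)}\,\mathbb E_ze^{iv(y-z)/\sigma^2}=1+O\big(|v|\sqrt{\log N}/\sigma\big).
$$

Since $w\omega\le40c_0\sigma/\sqrt{\log N}$, we can fix $c_0$ so that

$$
|q(t)/q(t_0)-1|\le\tfrac12\qquad\text{whenever }t\in\Omega,\ t_0\in[0,1],\ |t-t_0|\le\omega. \tag{11}
$$

As $q\ge\tau$ on $[0,1]$, this gives $|q|\ge\tau/2$ on $\Omega$.

Let $t_0=Q(u_0)$. By unimodality, $q\le q(t_0)$ on one side of $t_0$, so $\min(u_0,1-u_0)\le q(t_0)$. Put $\rho_0=\min(\omega,t_0,1-t_0)$. By (11), the map $t\mapsto\int_0^tq$ is injective on the disc of radius $\rho_0$ about $t_0$, and its image contains the disc of radius $q(t_0)\rho_0/2$ about $u_0$.

We claim that $q(t_0)\rho_0\ge\omega\min(u_0,1-u_0)$. If $\rho_0=\omega$, this follows from the unimodality bound. If $\rho_0=t_0$, then (11) gives $u_0\le\frac32q(t_0)t_0$, which suffices. The remaining case is symmetric. The local inverses therefore cover $D_\omega$. They agree on overlaps because they agree with $Q$ on the real axis. $\square$

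The next lemma is the reason that the contraction is dimension-free. For $g,\tilde g\in\mathcal G$, consider the path $g+\iota\dot g$, $0\le\iota\le1$, where $\dot g=\tilde g-g$. Dots denote derivatives in $\iota$.

**Lemma 4.** *The saddle point is Lipschitz along this path. For almost every $\iota$, the numbers*

$$
\Delta_s=|\dot h_s|+|\dot l_s|+|\dot r_s|+\sup_\Omega|\dot q_s|
$$

*satisfy $\sum_s\Delta_s^2\le N^C\|\dot g\|^2$.*

*Proof.* For complex-valued functions $F_s,H_s$ of one variable, put $H=\sum_sH_s(Y_s)$. Then

$$
\sum_s|\mathrm{Cov}(F_s(Y_s),H)|^2\le4b^2\Big(\max_s\mathbb E|F_s'|^2\Big)\sum_s\mathbb E|H_s'|^2. \tag{12}
$$

Indeed, the left side is the maximum of $|\mathrm{Cov}(\sum_sv_sF_s,H)|^2$ over unit vectors $v$, and we apply Cauchy–Schwarz and (F2).

The operator

$$
\mathcal M_g(\xi)=(\nabla_h,-\nabla_l,-\nabla_r)\mathcal L_g=\big(\mathbb EY_s,\ f_s(l_s)+\tau l_s,\ \tau r_s-f_s(r_s)\big)_{s\in V},
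$$

with expectations under $\mu_{g,\xi}$, is $\tau$-strongly monotone on $\Xi$. It vanishes at $\xi(g)$ by Lemma 2(i). Hence $|\xi(g^1)-\xi(g^2)|\le\tau^{-1}|\mathcal M_{g^2}(\xi(g^1))|$ for any $g^1,g^2\in\mathcal G$. Since $\mathcal M$ is smooth in $(\iota,\xi)$, the saddle point is Lipschitz along the path, and $|\dot\xi|\le\tau^{-1}|\partial_\iota\mathcal M|$ almost everywhere.

The entries of $\partial_\iota\mathcal M$ are, up to sign, the covariances of $Y_s$, $k_s(l_s,Y_s)$ and $k_s(r_s,Y_s)$ with $\sum_{s'}\dot g_{s'}(Y_{s'})$. Each $Y_s$ is centered and 1-dominated, so $\mathbb E|\dot g_s'|^2\le C|\dot g_s|_*^2$. By (7) and (12), $|\dot\xi|\le N^C\|\dot g\|$.

By (10), $q_s(t)$ is a ratio of two expectations $\mathbb EF_s(Y_s)$, with $F_s=K_s(t,\cdot)e^{-g_s}$ and $F_s=e^{-g_s}$. The first is at most $N^C$ in modulus, and the second is at least $1/2$. The derivative of either is $\mathbb E\dot F_s+\mathrm{Cov}(F_s,H)$, where

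$$
H_s(y)=\dot h_sy+\dot g_s(y)-\dot l_sk_s(l_s,y)+\dot r_sk_s(r_s,y).
$$

By (7) and the Gaussian tails of $Y_s$, we have $|\mathbb E\dot F_s|\le N^C(|\dot l_s|+|\dot r_s|+|\dot g_s|_*)$ and $\mathbb E|F_s'|^2\le N^C$. Likewise $\sum_s\mathbb E|H_s'|^2\le N^C\|\dot g\|^2$. For each $s$, choose $t\in\Omega$ maximizing $|\dot q_s(t)|$, and apply (12). $\square$

### B.5 The Fixed Point

Suppose each $\nu_s$ has a $\zeta$-rule $(u_{sj})_j$. Given $g\in\mathcal G$, define

$$
t_{sj}=Q_s(u_{sj}),\qquad B_s(j)=l_s+w_st_{sj},\qquad J_s(y)=\sum_j\nu_s(j)\frac{K_s(t_{sj},y)}{q_s(t_{sj})}, \tag{13}
$$

$$
P_s(j\mid y)=\frac{\nu_s(j)K_s(t_{sj},y)}{q_s(t_{sj})J_s(y)},\qquad(\mathcal Tg)_s(y)=\log\frac{J_s(y)}{J_s(0)}. \tag{14}
$$

Write $g^+=\mathcal Tg$. The function $J_se^{-U_s}$ is a positive combination of the functions $\varphi(B_s(j)-y)$. Differentiating its logarithm shows that, under $P_s(\cdot\mid y)$,

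$$
B_s\text{ has mean }y-\sigma^2(U_s-g_s^+)'(y)\text{ and variance }\sigma^2-\sigma^4(U_s-g_s^+)''(y). \tag{15}
$$

**Lemma 5.** *If $\zeta=N^{-C_4}$ for a sufficiently large absolute constant $C_4$, then $\mathcal T$ maps $\mathcal G$ into $\mathcal G$, and $\|\mathcal T\tilde g-\mathcal Tg\|\le\frac12\|\tilde g-g\|$.*

*Proof.* Let $y_0=N^{C_3}$, with $C_3\ge14$ to be chosen. The constants $C$ in this proof do not depend on $C_3$ or $C_4$. Fix a node and drop its subscript.

*The range $|y|\le y_0$.* For $F$ analytic near $\Omega$, Lemma 3 and (3) give

$$
|\mathrm{Err}(F)|\le\zeta\sup_\Omega|F|,\qquad\text{where}\quad\mathrm{Err}(F)=\sum_j\nu(j)F(t_j)-\int_0^1F(Q(u))\,du.
$$

Let $F_i=\partial_y^iK(\cdot,y)/q$. Since $\int_0^1K(t,y)\,dt=1$,

$$
J-1=\mathrm{Err}(F_0),\qquad J'=\mathrm{Err}(F_1),\qquad J''=\mathrm{Err}(F_2).
$$

By (7) and Lemma 3, each is at most $\zeta(Ny_0)^C$ in absolute value.

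Along the path of Lemma 4, $\dot Q(u)=\beta(Q(u))$, where $\beta(t)=-q(t)^{-1}\int_0^t\dot q$. This function is analytic near $\Omega$ and bounded on $\Omega$ by $N^C\Delta$. The derivative of $\mathrm{Err}(F_i)$ is again a quadrature error, namely $\mathrm{Err}(\dot F_i+\beta\,\partial_tF_i)$. By (7) and (10), $|q'|\le N^C$ on $\Omega$. So for $i=0,1$ this derivative is at most $\zeta(Ny_0)^C\Delta$ in absolute value. If $C_4$ is large in terms of $C_3$, we conclude that

$$
|(g^+)'|\le1/y_0,\qquad|(g^+)''|\le1/y_0,\qquad|\partial_\iota(g^+)'|\le\Delta/y_0\qquad\text{on }[-y_0,y_0]. \tag{16}
$$

*The range $|y|\ge y_0$.* By symmetry, take $y\le-y_0$. Under $k(\cdot,-y_0)$, the variable $z-l$ is stochastically smaller than an exponential variable of rate $(y_0-L)/\sigma^2$, so its mean is at most $1/y_0$. By (15) and (16), the mean of $B-l$ under $P(\cdot\mid-y_0)$ is at most $2/y_0$. Both means are nondecreasing in $y$, and both variables lie in $[0,w]$. So for all $y\le-y_0$, both means lie in $[0,2/y_0]$ and both variances lie in $[0,4L/y_0]$. By (15),

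$$
|(g^+)'|\le2N/y_0\le\tau/2,\qquad|(g^+)''|\le4LN^2/y_0\le\tau/2.
$$

Together with (16), this proves $g^+\in\mathcal G$.

For every $y$, $(g^+)'(y)$ equals $w/\sigma^2$ times the difference of two means of $t\in[0,1]$. The discrete law has log-weights $\log\nu(j)+\alpha t_j-\gamma t_j^2/2-\log q(t_j)$. The continuous law has unnormalized log-density $\alpha t-\gamma t^2/2$. Along the path, $|\dot t_j|\le N^C\Delta$, and both of these expressions change at rate at most $N^C(1+|y|)\Delta$. Hence

$$
|\partial_\iota(g^+)'(y)|\le N^C(1+|y|)\Delta. \tag{17}
$$

*Conclusion.* Use (16) for $|y|\le y_0$. For $|y|\ge y_0$, divide (17) by $1+y^2$. This gives $|\partial_\iota g_s^+|_*\le N^C\Delta_s/y_0$. By Lemma 4 and integration in $\iota$,

$$
\|\mathcal T\tilde g-\mathcal Tg\|\le N^Cy_0^{-1}\|\tilde g-g\|.
$$

Choose $C_3$ to make the factor at most $1/2$, and then choose $C_4\ge20$ so that (16) holds. $\square$

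### B.6 Proof of Theorems 1 and 2

Take $\zeta=N^{-C_4}$. Since $\omega^{-2}\log^3(1/\zeta)=O(\Lambda^5/a)$, condition (2) gives $\zeta$-rules by Lemma 1(ii). Under the hypothesis of Theorem 2, Lemma 1(i) gives them. In either case $\mathcal T$ has a unique fixed point $g\in\mathcal G$, which is smooth by (14).

Draw $Y\sim\mu_{g,\xi(g)}$, and then draw $X_s\sim P_s(\cdot\mid Y_s)$ independently. Part (d) holds by (9).

At the fixed point, $J_s=J_s(0)e^{g_s}$. By (10) and (14),

$$
\Pr(X_s=j)=\frac{\nu_s(j)}{J_s(0)}\cdot\frac{\mathbb E\big[K_s(t_{sj},Y_s)e^{-g_s(Y_s)}\big]}{q_s(t_{sj})}=\nu_s(j)\,\frac{\mathbb E\,e^{-g_s(Y_s)}}{J_s(0)}.
$$

The last factor does not depend on $j$, so it equals 1. This proves (a).

In the joint density of $(Y,X)$, the terms $g_s$ and $U_s$ cancel, leaving

$$
P(x)=e^{-\mathcal A_g(\xi)}\prod_s\frac{\nu_s(x_s)}{J_s(0)\,m_s(B_s(x_s))}\int e^{-\frac12y^T\Sigma^{-1}y+h^Ty}\prod_s\varphi(B_s(x_s)-y_s)\,dy. \tag{18}
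$$

Since $\Sigma+\sigma^2I=R$, the integral is an explicit constant times

$$
\exp\big\{-\tfrac12(B(x)-\Sigma h)^TR^{-1}(B(x)-\Sigma h)\big\}.
$$

So $P$ has the form (1), with

$$
c_s=-\log m_s(B_s)-\tfrac12(R^{-1})_{ss}B_s^2+(R^{-1}\Sigma h)_sB_s. \tag{19}
$$

Part (c) follows from (15) and Lemma 2(ii). In particular, $B_s$ is not constant on the support of $\nu_s$, and it is nondecreasing by (13). The conditional log odds ratios of $(X_s,X_t)$ are $\theta_{st}$ times an increment of $B_s$ times an increment of $B_t$. This proves (b).

For the last assertion of Theorem 2, the coupling in Lemma 1(i) puts $u_{sX_s}$ within $\zeta$ of a uniform variable. Since $Q_s$ is $(2/\tau)$-Lipschitz, $W_2(B_s(X_s),m_s)\le4L\zeta/\tau$. Lemma 3 completes the proof of Theorem 2.

It remains to prove (e). Constancy on the tails follows from the clipping in Lemma 1(ii) and from (19). Drop the subscript $s$ and use the notation of that lemma. The map $z(x)=l+wQ(u(x))$ transports $\nu/Z_0$ on $\mathcal X$ to $m$, and $B(j)=z(\bar j)$. By (5) and Lemma 3,

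$$
z'\le ew/\rho\le C\Lambda/\sqrt\lambda\qquad\text{on }[x_-,x_+].
$$

Let $X'$ be $X$ conditioned to lie in $[x_-,x_+]$, plus an independent uniform variable on $[-\frac12,\frac12]$. By (4), its density relative to $\nu/Z_0$ is $1+O(1/\rho+\zeta^2)$ on $[x_-,x_+]$. It vanishes on the rest of $\mathcal X$, which has mass $O(\zeta^2)$. The chi-square divergence, and hence the KL divergence, is therefore $O(\rho^{-2}+\zeta^2)$. By (F3), $W_2(z(X'),m)\le C(1/\rho+\zeta)$.

The bound on $z'$ gives $W_2(B(X),z(X'))\le C\Lambda/\sqrt\lambda+CL\zeta$. Lemma 3 gives $W_2(m,N(0,1))\le CN^{-3/2}$. Finally, Rio [25] shows that a sum of independent centered variables $\eta_i$ with total variance 1 is within $C(\sum_i\mathbb E\eta_i^4)^{1/2}$ of $N(0,1)$ in $W_2$. Splitting $X$ into $\lfloor\lambda\rfloor$ identically distributed Poisson summands gives $W_2(\widetilde X,N(0,1))\le C/\sqrt\lambda$.

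Both $B(X)$ and $\widetilde X$ are nondecreasing functions of $X$, so their $L^2$ distance equals the $W_2$ distance between their laws. By the triangle inequality, it is at most $CN^{-3/2}+C\Lambda/\sqrt\lambda$. Since $CN^{-3/2}\le\varepsilon/\kappa$, part (e) follows. $\square$

### B.7 Proof of Theorem 3

Write "poly" for a polynomial in $p,N$ and $\max_s\lambda_s$. We use two known results about a density whose negative log-Hessian lies between $1/\mathrm{poly}$ and $\mathrm{poly}$, and whose mode has norm at most poly. It can be sampled to total variation error $\delta'$ [26]. Its normalizing constant can be estimated to relative error $\delta'$ with failure probability $\delta'$ [27]. Both take $\mathrm{poly}\cdot(1/\delta')^C$ operations and evaluations of the unnormalized log-density and its gradient.

*Tables.* The function $(\mathcal Tg)_s$ is determined by a finite table, consisting of $l_s$, $r_s$ and the pairs $(t_{sj},\log q_s(t_{sj}))$. There are $O(\sqrt{\lambda_s\Lambda})$ distinct pairs. Suppose the entries are changed by at most $\delta'$, keeping $l_s,r_s$ in their ranges and $t_{sj}\in[0,1]$. The calculation for (17) shows that $\log P_s(j\mid y)$, $(g_s^+)'(y)$ and $(g_s^+)''(y)$ change by at most $N^C(1+|y|)\delta'$. In particular, $g_s^+$ changes by at most $N^C\delta'$ in $|\cdot|_*$.

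For $\delta'$ below a fixed negative power of $N$, the first two bounds in (16) still hold with $2/y_0$ in place of $1/y_0$. The argument for membership in $\mathcal G$ on $|y|\ge y_0$ needs only this. So the perturbed tables still define an element of $\mathcal G$.

*Evaluating $\mathcal T$.* Let $g\in\mathcal G$ be zero or be given by tables. At the saddle point, integration by parts gives $h_s=\mathbb E(U_s-g_s)'(Y_s)$, so $|h_s|\le1$. On the compact set $\Xi'=\Xi\cap\{\max_s|h_s|\le1\}$, (9) bounds the mode and each fixed moment of $Y$ by poly. By (7), $\mathcal M_g$ has a Lipschitz constant $\ell\le\mathrm{poly}$ on $\Xi'$, and its entries are expectations of variables with variance at most poly. It can therefore be estimated to any inverse polynomial accuracy by sample averages.

The map $\xi\mapsto\xi-\tau\ell^{-2}\mathcal M_g(\xi)$, followed by projection onto $\Xi'$, is a contraction with factor $(1-\tau^2/\ell^2)^{1/2}$ and fixed point $\xi(g)$. Polynomially many approximate iterations therefore find $\xi(g)$ to any inverse polynomial accuracy.

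The density $q_s(t)$ is poly-Lipschitz in $t$ and $\xi$, and at the saddle point it is at least $\tau/2$. Estimating (10) on a polynomially fine grid and integrating numerically thus gives the table of $\mathcal Tg$ to accuracy $\delta'$. The numbers $u_{sj}$ needed here are explicit one-dimensional integrals.

*Iterating.* Start from $g=0$. By Lemma 5, after $O(\log(p/\delta'))$ approximate evaluations of $\mathcal T$, the iterate is within $\mathrm{poly}\cdot\delta'$ of the fixed point. By Lemma 4, the same accuracy holds for $\xi$ and the tables. Equations (13) and (19) then give $B_s$ and $c_s$. By (18), $A$ is $\mathcal A_g(\xi)$ plus explicit terms, and $\mathcal A_g(\xi)$ is computed by log-concave integration.

To sample, draw $Y$ from the computed version of (8), and then draw each $X_s$ from (14). For the second step, choose one of the finitely many table entries, and sample $\nu_s$ restricted to the corresponding set of counts by inversion. This takes expected polynomial time. The computed unnormalized log-density of $(Y,X)$ differs from the exact one by at most $\mathrm{poly}\cdot\delta'(1+|y|)^C$. Interpolating between the two sets of parameters and using the moment bounds above shows that the laws are within $\mathrm{poly}\cdot\delta'$ in total variation.

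Take $\delta'=\delta/\mathrm{poly}$. Only polynomially many estimates are made. So polynomial sample sizes and inverse polynomial sampler errors make the total failure probability at most $\delta/2$. $\square$

### B.8 Proof of Proposition 2

Let $\Phi$ be the standard normal distribution function, and let $\psi_s(j)$ be $\Phi^{-1}(u_{sj})$ clipped to $[-L,L]$. This score depends only on $\lambda_s$ and $N$. Use the notation of B.6. By (F3) and Lemma 3, the function

$$
D(x)=\sqrt\chi\,\Phi^{-1}(u(x))-z(x)
$$

is nondecreasing on $\mathcal X$ and satisfies $\int_{\mathcal X}D^2\nu\le CN^{-3}$. For an integer $j\in[x_-,x_+]$, monotonicity gives $|D|\ge|D(j)|$ on $[j-1,j]$ or on $[j,j+1]$. By (4), the sum of $\nu(j)D(j)^2$ over these $j$ is at most $CN^{-3}$.

Since $|B_s|\le L$, clipping only brings the score closer to $B_s$. Counts outside $[x_-,x_+]$ have probability at most $\zeta^2$. Hence $\|\psi_s(X_s)-B_s(X_s)\|_{L^2}\le CN^{-3/2}$, and Lemma 2(ii) gives

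$$
|\mathbb E\,\psi_s(X_s)\psi_t(X_t)-R_{st}|\le\varepsilon\qquad\text{for all }s,t.
$$

Let $\widehat R$ be the sample second-moment matrix of the scores. By Hoeffding's inequality, $\max_{s,t}|\widehat R_{st}-R_{st}|\le2\varepsilon$ with probability at least $1-\delta$, once $n\ge CL^4\varepsilon^{-2}\log(2p/\delta)$. This is the stated sample size.

Following [21], for each coordinate vector $e_s$, let $v$ minimize $\|v\|_1$ subject to $\|\widehat Rv-e_s\|_\infty\le2M\varepsilon$. On the event above, $R^{-1}e_s$ is feasible, so $\|v\|_1\le M$. Hence $\|Rv-e_s\|_\infty\le4M\varepsilon$, and

$$
\|v-R^{-1}e_s\|_\infty\le4M^2\varepsilon=0.4\,\theta_0.
$$

Thresholding the off-diagonal entries at $\theta_0/2$ recovers the edges at $s$ and their signs. $\square$
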